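# Large Weights in MaxSAT Proof Systems: Bounded-Depth Frege with the Pigeon Hole Principle Does Not Simulate ResSV

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxSAT resolution with the split and virtual rules (**ResSV**) is equivalent, on hard formulas, to circular resolution and to Sherali–Adams. Its best known advantage over resolution is a short refutation of the Pigeon Hole Principle. We show that large weights give it a second advantage, which repeated pigeon hole reasoning of bounded depth cannot replace. We exhibit CNF formulas that have **ResSV** refutations of size polynomial in $n$ with $O(n)$-bit weights. For every fixed $d$ there is a $\delta>0$ such that all their refutations have size or weight at least $2^{n^\delta}$, even if derived clauses may be reused as hard lemmas and new variables may be defined up to depth $d$. The same trade-off holds for depth-$d$ Frege with axioms justified by sums of squares. In particular, bounded-depth Frege with the pigeon hole schema does not p-simulate Sherali–Adams, which answers a question of Bonacina and Bonet.

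## 1 Introduction

*Proof complexity* compares proof systems by the size of their proofs. When one system is stronger than another, it tries to isolate the feature that is responsible.

Larrosa and Rollon [16] took this approach to MaxSAT. They extended MaxSAT resolution with two rules, *split* and *virtual*, and showed that the resulting system **ResSV** captures circular proofs, and therefore Sherali–Adams [2]. Their separations all rest on the Pigeon Hole Problem $\mathit{PHP}$. One of them is particularly suggestive: deriving $(\Box,1)$ from $\mathit{PHP}$ takes polynomially many steps, but deriving $(\Box,\infty)$ takes exponentially many, although both conclusions mean that the formula is unsatisfiable.

This suggests a *hardening* rule, which promotes a clause established with finite weights to a hard lemma that can be reused freely, as in clause learning. It also raises a question about the source of the power of **ResSV**. Small weights suffice for $\mathit{PHP}$. Sherali–Adams proofs of low degree are known to need exponential coefficients [9], but on formulas that are easy for resolution, so hard clauses remove the need. It is therefore conceivable that **ResSV** is no more than pigeon hole counting combined with the reuse of lemmas. Bonacina and Bonet [5] posed a general form of this question: does bounded-depth Frege, with all instances of the Pigeon Hole Principle as axioms, simulate Sherali–Adams?

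The purpose of this paper is to show that the answer is no. We use a formula $\mathit{LPHP}_{m,L}$ whose pigeons and holes have sizes $1,2,4,\dots,2^L$, and we prove a lower bound for two systems. The first, **ResSVH**, adds hardening and definitions of new variables to **ResSV**. The second, **FregeC**, adds to Frege every substitution instance of a principle that has a sum-of-squares certificate.

The table summarizes the results for $\mathit{LPHP}_{n,n}$. The depth $d$ is any constant, $\delta>0$ depends on $d$, and $n$ is large.

| Proof system | Size of refutations |
|---|---|
| **ResSV** or weighted dual rail, with $O(n)$-bit weights | polynomial |
| Circular resolution, Sherali–Adams | polynomial |
| **ResSVH** or **FregeC** of depth $d$, with weight below $2^{n^\delta}$ | at least $2^{n^\delta}$ |
| Depth-$d$ Frege with the pigeon hole schema | at least $2^{n^\delta}$ |
| Sum-of-Squares or dual rail, with all finite numbers below $2^{n^\delta}$ in absolute value | at least $2^{n^\delta}$ |

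The bound on the weights is nearly exact. For $\log^2m\le L\le m^\delta$, polynomial size refutations of depth $d$ need weights of $(1-o(1))L$ bits, and plain **ResSV** succeeds with $(1+o(1))L$ bits.

The idea is the following. The formula has one pigeon of size 1 too many. If we count with fractions, this excess can be passed from each size to the next, and it is halved every time. At the largest size only $2^{-L}$ of an object is left. Bounded-depth reasoning cannot notice that the counts are fractional, and a certificate with small weights cannot notice so small an error.

Section 2 gives preliminaries. Section 3 defines the formula and refutes it in **ResSV**, and Section 4 defines the two stronger systems. Section 5 deals with bounded-depth reasoning and Section 6 with fractional counting. Section 7 proves the lower bound and its consequences. Section 8 discusses related work and the origin of the techniques, and Section 9 concludes.

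## 2 Background

Logarithms are in base 2, and $(a)_j=a(a-1)\cdots(a-j+1)$ for real $a$.

### 2.1 MaxSAT Proofs

A *clause* is a set of literals, written as a disjunction, and $\Box$ is the empty clause. A *weighted clause* $(C,w)$ charges $w$ to the assignments that falsify $C$. It is *hard* if $w=\infty$ and *soft* if $w$ is an integer. The rules of **ResSV** [16] replace their antecedents by their consequents.

- *Resolution* replaces $(x\lor A,w)$ and $(\bar x\lor B,w)$ by $(A\lor B,w)$, the clauses $(x\lor A\lor b_1\lor\dots\lor b_{i-1}\lor\bar b_i,w)$ for the literals $b_i$ of $B$, and the clauses $(\bar x\lor B\lor a_1\lor\dots\lor a_{i-1}\lor\bar a_i,w)$ for the literals $a_i$ of $A$. Hard antecedents are kept.
- *Split* replaces $(A,w)$ by $(A\lor x,w)$ and $(A\lor\bar x,w)$.
- *Virtual* introduces $(A,w)$ and $(A,-w)$, for finite $w$.

Resolution and split require $w>0$. Copies of a clause can be *merged* and *unmerged*. In particular, a hard clause can supply and absorb soft copies of itself. The system **Res** has only resolution, merge and unmerge.

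We write $\mathcal F\vdash\mathcal F'$ for a proof from $\mathcal F$ whose last formula contains $\mathcal F'$ and has no negative weights. A *refutation* of a CNF formula is a proof of $(\Box,1)$ from its clauses, taken as hard. The *size* of a proof is its number of symbols, where a number counts as one symbol. Its *weight* is the largest absolute value of a finite weight in it.

The formula $\mathit{PHP}$ with $q$ holes has the clauses $\bigvee_{j\le q}y_{ij}$ for $i\le q+1$, and $\bar y_{ij}\lor\bar y_{i'j}$ for $i\ne i'$. It has a **ResSV** refutation of size and weight polynomial in $q$ that derives no new hard clause [16]. That refutation is built from the following two derivations, in which we have multiplied all weights by $w$.

**Property 1** ([14, 16]). *For all positive integers $q$ and $w$ there are **Res** proofs, with $O(q^2)$ steps, of*
$$\{(y_1\lor\dots\lor y_q,w)\}\cup\{(\bar y_i,w)\mid i\le q\}\vdash(\Box,w),$$
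$$\{(\bar y_i\lor\bar y_j,w)\mid i<j\le q\}\cup\{(y_i,w)\mid i\le q\}\vdash(\Box,(q-1)w).$$
*All their non-empty clauses have weight $w$.*

### 2.2 Frege Proofs

Formulas are built from variables and the constant $0$ with $\neg$ and binary $\lor$. The *disjuncts* of $\theta\lor\theta'$ are those of $\theta$ together with those of $\theta'$. The constant $0$ has no disjuncts, and a variable or a negation is its own only disjunct.

Variables and $0$ have *depth* zero, and negation does not change the depth. The depth of a disjunction is one more than the largest depth of its disjuncts.

We fix a Frege system, that is, a finite, sound and implicationally complete set of schematic axioms and rules. A refutation of a CNF formula derives $0$ from its clauses, using formulas over its variables.

A *substitution* $\varphi$ assigns a formula $\varphi_y$ to each variable $y$. The *instance* $C(\varphi)$ of a clause $C$ is the disjunction, in a fixed order, of $\varphi_y$ for $y\in C$ and $\neg\varphi_y$ for $\bar y\in C$. The instance of $\Box$ is $0$. For a CNF formula $\mathcal H$ we put
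$$\neg\mathcal H(\varphi)=\bigvee_{C\in\mathcal H}\neg C(\varphi).$$
The *pigeon hole schema* consists of all the formulas $\neg\mathit{PHP}(\varphi)$.

## 3 The Levelled Pigeon Hole Problem

Our formula is a variant of the weighted pigeon hole principle of [5]. For $m,L\ge1$, the hypergraph $\mathcal G(m,L)$ has $3mL+1$ vertices, divided into *levels* $V_0,\dots,V_L$ with
$$|V_0|=2m+1,\qquad |V_\ell|=3m\quad(0<\ell<L),\qquad |V_L|=m.$$
For $0\le\ell<L$, every set of two vertices of $V_\ell$ and one vertex of $V_{\ell+1}$ is an *edge of type* $\ell$. A *matching* is a set of disjoint edges. Two matchings are *compatible* if their union is a matching.

The formula $\mathit{LPHP}_{m,L}$ has a variable $x_e$ for each edge and says that the chosen edges form a perfect matching. Its clauses are
$$\bigvee_{e\ni v}x_e\quad\text{for each vertex }v,\qquad\qquad \bar x_e\lor\bar x_f\quad\text{for distinct intersecting edges }e,f.$$

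The vertices of even levels are *pigeons* and those of odd levels are *holes*. A vertex $v\in V_\ell$ has size $w_v=2^\ell$. An edge either puts two pigeons into a hole of twice their size, or spreads one pigeon over two holes of half its size. In both cases an edge $e$ of type $\ell$ has total pigeon size and total hole size equal to $w_e=2^{\ell+1}$.

A matching with $m$ edges of each type covers everything except one vertex of $V_0$. Hence
$$\sum_{v\text{ pigeon}}w_v-\sum_{v\text{ hole}}w_v=1,\tag{1}$$
and the formula is unsatisfiable.

**Example 1.** $\mathit{LPHP}_{m,1}$ asks to place $2m+1$ pigeons in $m$ holes, two in each hole.

With large weights, the refutation of $\mathit{PHP}$ in [16] carries over.

**Theorem 1.** *$\mathit{LPHP}_{m,L}$ has a **ResSV** refutation of size polynomial in $m$ and $L$ and weight at most $27m^32^L$.*

**Proof.** Let $B=\sum_ew_e$. There are fewer than $27m^3/2$ edges of each type, so $B<27m^32^L$. Introduce $(\Box,B)$ and $(\Box,-B)$ with the virtual rule. Unmerge and split the first clause into $(x_e,w_e)$ and $(\bar x_e,w_e)$ for all edges $e$.

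Share $(\bar x_e,w_e)$ among the pigeons of $e$ and $(x_e,w_e)$ among its holes, giving weight $w_v$ to vertex $v$. Now apply Property 1 at each vertex, with soft copies of the hard clauses. A pigeon $v$ yields $(\Box,w_v)$. A hole $v$ that lies in $q_v$ edges yields $(\Box,(q_v-1)w_v)$.

Since $\sum_{v\text{ hole}}q_vw_v=B$, equation (1) shows that these clauses merge into $(\Box,B+1)$. A last merge with $(\Box,-B)$ leaves $(\Box,1)$ and no negative weight. ∎

## 4 Two Stronger Proof Systems

### 4.1 Hardening and Definitions

A *definition* $z\leftrightarrow l_1\lor\dots\lor l_q$ introduces a fresh variable $z$ with the clauses $\bar z\lor l_1\lor\dots\lor l_q$ and $z\lor\bar l_i$ for $i\le q$. Original variables have depth zero. The depth of $z$ is one more than the largest depth of a variable in $l_1,\dots,l_q$.

**Definition 1.** A **ResSVH** refutation of $\mathcal F$ of depth $d$ consists of definitions of depth at most $d$ and a sequence of clauses $C_1,\dots,C_t=\Box$. Each $C_i$ is a clause of $\mathcal F$, a clause of a definition, or a *lemma*. A lemma comes with a **ResSV** proof, over the original and defined variables, of
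$$\{(C_j,\infty)\mid j<i\}\cup\{(\bar l,\infty)\mid l\in C_i\}\vdash(\Box,1).$$
The size includes these proofs, and the weight is the largest of their weights.

The lemma step is sound because a hard formula only takes the costs $0$ and $\infty$. It turns the entailment test of [16, Corollary 1] into a rule. Weights do not accumulate from one lemma to the next.

### 4.2 Certificates

Consider the real vector space with a basis element $[C]$ for each non-tautological clause $C$. Put $[C]=0$ for tautologies, and multiply by $[C][D]=[C\lor D]$. One should read $[C]$ as the function that is 1 when $C$ is falsified and 0 otherwise. Let $\|g\|$ be the sum of the absolute values of the coefficients of $g$. A split corresponds to the element
$$\Delta(D,y)=[D]-[D\lor y]-[D\lor\bar y].$$

**Definition 2.** A *certificate* for a CNF formula $\mathcal H$ is an identity, with real coefficients,
$$\sum_{C\in\mathcal H}\lambda_C[C]=[\Box]+\sum_jg_j^2+\sum_i\mu_i\,\Delta(D_i,y_i).\tag{2}$$
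Its *weight* is $\sum_C|\lambda_C|+\sum_j\|g_j\|^2+\sum_i|\mu_i|$.

Under any assignment the right side of (2) is at least 1. So $\mathcal H$ is unsatisfiable and the weight is at least 1.

**Definition 3.** **FregeC** is Frege with the additional axioms $\neg\mathcal H(\varphi)$, each accompanied by a certificate for $\mathcal H$. A refutation has depth $d$ if all its lines and all the formulas $\varphi_y$ have depth at most $d$. Its size includes the certificates and substitutions. Its weight is the largest weight of a certificate, or 1 if there is none.

The next property lets us treat both systems together.

**Property 2.** *Consider a **ResSV** proof of $(\Box,1)$ from hard clauses, of size $S$ and weight $W$, and let $\mathcal H$ be the set of hard clauses that occur in it. Each clause of $\mathcal H$ is initial, a resolvent of two earlier ones, or a superset of an earlier one. Moreover, $\mathcal H$ has a certificate that mentions $O(S)$ clauses and has weight $O(SW)$.*

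**Proof.** The first claim follows by inspection of the rules. For the second, follow the sum $\Phi=\sum w[C]$ over the soft clauses of the current formula. Initially $\Phi=0$.

Virtual steps, and merges and unmerges of soft clauses, do not change $\Phi$. Exchanging a finite weight $w$ with a hard clause $C$ changes it by $\pm w[C]$. A soft split changes it by $-w\Delta(A,x)$.

A soft resolution step changes $\Phi$ by $|A|+|B|+1$ terms of the form $\pm w\Delta$. Indeed, it amounts to splitting $x\lor A$ along the literals of $B$, splitting $\bar x\lor B$ along those of $A$, and undoing a split of $A\lor B$ on $x$.

At the end $\Phi$ is $[\Box]$ plus terms $w[D]=(\sqrt w\,[D])^2$ with $w\ge0$. Equating this with the sum of the changes gives (2). ∎

## 5 Restrictions and Evaluations

In this section we replace the formulas of a short bounded-depth proof by shallow decision trees. We adapt the method of [15, 18, 22] to our hypergraph.

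### 5.1 Decision Trees

For a matching $\rho$, let $\mathcal G|\rho$ be the hypergraph induced on the vertices that $\rho$ does not cover. An *$r$-restriction* of $\mathcal G(m,h)$ is a matching with exactly $m-r$ edges of each type. It leaves a copy of $\mathcal G(r,h)$.

Every level of $\mathcal G(r,h)$ has at least $r$ vertices. So a matching with at most $r/2-1$ edges leaves two free vertices in each level, and it can be extended by one edge to cover any given free vertex.

In a *decision tree*, each internal node queries a vertex $v$ that is not covered by the edges on the path to that node. It has one child for each edge that contains $v$ and is disjoint from those edges. Leaves are labelled 0 or 1. The matching on the path to a leaf labelled $b$ is a *$b$-branch*. Branches of different leaves are incompatible.

A tree $T$ is restricted by a matching $\rho$ as follows. At a query to a vertex covered by $\rho$, pass to the child given by $\rho$. At any other query, keep the children whose edges are disjoint from the edges of $\rho$. The result $T|\rho$ is a decision tree for $\mathcal G|\rho$. For every matching $\pi$ of $\mathcal G|\rho$,
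$$\pi\text{ contains a $b$-branch of }T|\rho\iff\rho\cup\pi\text{ contains a $b$-branch of }T.\tag{3}$$

The following switching lemma uses Razborov's encoding argument [21, 3].

**Lemma 1.** *Let $k\ge1$, $r\ge10k$, $N=3rh+1$ and $m\ge r+32kN^{12}$. Consider a list of matchings of $\mathcal G(m,h)$, called terms, with at most $k$ edges each. For all but a fraction $2^{-k}$ of the $r$-restrictions $\rho$, there is a decision tree for $\mathcal G(m,h)|\rho$ of height at most $k$ such that:*

- *for each 1-branch $\beta$, the matching $\rho\cup\beta$ contains a term;*
- *for each 0-branch $\beta$, the matching $\rho\cup\beta$ is incompatible with all terms.*

**Proof.** We build the tree in rounds. Let $\pi_1,\dots,\pi_{i-1}$ be the sets of answers received in earlier rounds, and let $\rho_i=\rho\cup\pi_1\cup\dots\cup\pi_{i-1}$. In round $i$, take the first term $\tau_i$ compatible with $\rho_i$. If there is none, output 0. If $\tau_i\subseteq\rho_i$, output 1. Otherwise put $\sigma_i=\tau_i\setminus\rho_i$ and query the vertices of $\sigma_i$ in order, skipping those that have become covered.

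Call $\rho$ *bad* if some sequence of answers reaches a round $j$ with $t=|\sigma_1|+\dots+|\sigma_j|>k/3$. If $\rho$ is not bad, each path makes at most $k$ queries and the tree is as required.

Let $\rho$ be bad, and fix such a sequence. The edges of $\sigma_i$ are disjoint from those of $\rho_i$, and for $i<j$ their vertices are covered by $\pi_i$. Therefore $\rho^*=\rho\cup\sigma_1\cup\dots\cup\sigma_j$ is a matching. We encode $\rho$ by $\rho^*$ together with the following advice for each of the $t$ added edges, listed by rounds:

- its position in its term;
- a bit telling whether it is the last edge of its round;
- for each of its three vertices, the answer received, or a blank if the vertex was skipped or the round is $j$.

An answer of round $i$ is a triple of vertices not covered by $\rho^*\setminus(\sigma_1\cup\dots\cup\sigma_i)$. There are at most $N$ such vertices, and we name the answer by its index among their triples. So there are at most $(2kN^9)^t$ advice strings.

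To decode, suppose that $\sigma_1,\pi_1,\dots,\sigma_{i-1},\pi_{i-1}$ are known. From them and $\rho^*$ we form $\rho_i\cup\sigma_i\cup\dots\cup\sigma_j$. This is a matching that contains $\tau_i$. It contains no earlier term, since those are incompatible with $\rho_i$. So we find $\tau_i$, and the advice gives $\sigma_i$ and then $\pi_i$. After round $j$ we know $\rho$.

It remains to count the matchings $\rho^*$ for a given $t$. A restriction can be extended by $t$ edges in at most $N^{3t}/t!$ ways. An extension with $t_\ell$ added edges of type $\ell$ contains
$$\prod_\ell\binom{m-r+t_\ell}{t_\ell}\ge\frac{(m-r)^t}{t!}$$
restrictions. Hence the number of matchings $\rho^*$ is at most $(N^3/(m-r))^t$ times the number of restrictions. The fraction of bad restrictions is at most
$$\sum_{t>k/3}\Big(\frac{2kN^{12}}{m-r}\Big)^t\le\sum_{t>k/3}16^{-t}\le2^{-k}.\qquad∎$$

### 5.2 Evaluations

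Let $\Gamma$ be a set of formulas over the variables of $\mathit{LPHP}_{m,L}$, closed under subformulas. Suppose that each $\theta\in\Gamma$ has a decision tree $T_\theta$. A matching *decides* $\theta$, with *value* $b$, if it contains a $b$-branch of $T_\theta$. It *activates* $\theta$ if it gives value 1 to some disjunct of $\theta$.

**Definition 4.** A *$k$-evaluation of $\Gamma$ over $\mathcal G(r,h)$* consists of a matching $\rho$ of $\mathcal G(m,L)$ that leaves a copy of $\mathcal G(r,h)$, and trees $T_\theta$ of height at most $k$ for that copy, such that:

1. $T_0$ is a single leaf labelled 0, and $T_{\neg\theta}$ is $T_\theta$ with its labels exchanged;
2. a matching $\pi$ that decides $x_e$ gives it value 1 if and only if $e\in\rho\cup\pi$;
3. a matching that decides $\theta$ gives it value 1 if and only if it activates $\theta$.

The matchings in conditions 2 and 3 range over the copy of $\mathcal G(r,h)$. A formula is *valid* if its tree has no 0-branch.

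By (3), restricting all the trees by a further restriction gives again a $k$-evaluation, and valid formulas stay valid.

**Lemma 2.** *Let $k\ge2^{15}$, $1\le h\le L$, $r=k^2h$ and $m\ge r^{26^d}$. If $\Gamma$ has fewer than $2^k$ formulas, all of depth at most $d$, then it has a $k$-evaluation over $\mathcal G(r,h)$.*

**Proof.** Let $r_i=r^{26^{d-i}}$. We evaluate the formulas of depth at most $i$ over $\mathcal G(r_i,h)$, by induction on $i$.

For $i=0$, take a matching $\rho$ with $m-r_0$ edges of each type below $h$ and $m$ edges of every other type. It leaves $\mathcal G(r_0,h)$. If $e$ meets a covered vertex, $T_{x_e}$ is a single leaf, labelled 1 exactly when $e\in\rho$. Otherwise $T_{x_e}$ queries a vertex of $e$ and outputs 1 exactly on the answer $e$. Condition 1 determines the other trees of depth zero.

For the step from $i-1$ to $i$, note that $3r_ih+1\le4r_i^2$ and $r_i\ge2^{30}$. Hence
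$$r_i+32k(3r_ih+1)^{12}\le r_i+2^{29}r_i^{25}\le r_{i-1}.$$
Apply Lemma 1 to each disjunction of depth $i$, taking as terms the 1-branches of its disjuncts. There are fewer than $2^k$ disjunctions, so one $r_i$-restriction works for all of them. Restrict the old trees by it and give each disjunction its new tree. Condition 3 follows from Lemma 1 and (3). Finally, use condition 1 for the negations of depth $i$. ∎

We collect the facts about evaluations that we will need. All the formulas mentioned are assumed to be in $\Gamma$, including $\varphi_y$ and $\neg\varphi_y$.

**Property 3.** *Consider a $k$-evaluation over $\mathcal G(r,h)$ with $r\ge10k$.*

*(a) If $2(j+qk)\le r$, a matching with $j$ edges can be extended to decide any $q$ given formulas.*

*(b) The values that a matching gives to the formulas it decides obey the truth tables of $0$, $\neg$ and $\lor$.*

*(c) A matching activates $(C\lor D)(\varphi)$ if and only if it activates $C(\varphi)$ or $D(\varphi)$. If it decides $\varphi_y$, it activates exactly one of $\varphi_y$ and $\neg\varphi_y$.*

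*(d) Instances of tautological clauses are valid. Validity of instances under $\varphi$ passes from clauses to their supersets and resolvents.*

*(e) The clauses of $\mathit{LPHP}_{m,L}$ are valid.*

*(f) If $\theta$ is not valid, there is a $k$-evaluation over $\mathcal G(r-k,h)$ in which no matching activates $\theta$ and all valid formulas stay valid.*

**Proof.** For (a), walk down the $q$ trees in turn. Answer according to the current matching if it covers the queried vertex, and add an edge otherwise. Parts (b) and (c) follow from conditions 1 and 3, because the set of disjuncts of a disjunction is the union of those of its parts.

For (d), take a 0-branch of the instance in question. Extend it to decide the premises, if any, and $\varphi_y$ for the variable $y$ that is resolved upon or occurs with both signs, if any. The extension activates the premises and does not activate the conclusion. This contradicts (c).

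For (e), a 0-branch of $\bigvee_{e\ni v}x_e$ can be extended so that, together with $\rho$, it covers $v$ by some edge $e$ and decides $x_e$. A 0-branch of $\bar x_e\lor\bar x_f$ can be extended to decide $x_e$ and $x_f$, and at most one of them gets value 1. In both cases the extension activates the clause, which contradicts condition 3.

For (f), extend a 0-branch of $T_\theta$ to a matching with exactly $k$ edges of each type, and restrict by it. By (3), every matching now gives $\theta$ value 0. ∎

## 6 Fractional Counting

In this section we work in $\mathcal G(r,h)$ with $r\ge10k$. Its vertex set is $V$, and we put $n_\ell=|V_\ell|$, $N=|V|$ and $\varepsilon=2^{-h}$. All the constants hidden in $O(\cdot)$ are absolute.

### 6.1 An Almost Consistent Distribution

A matching with $s_\ell$ edges of type $\ell$ covers $u_\ell(s)=2s_\ell+s_{\ell-1}$ vertices of level $\ell$, where $s_{-1}=s_h=0$. The equations $u_\ell(s)=n_\ell$ have no real solution. However, the numbers
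$$s^*_\ell=r+\tfrac12\left(-\tfrac12\right)^\ell\qquad(0\le\ell<h)$$
satisfy
$$u_\ell(s^*)=n_\ell\quad\text{for }\ell<h,\qquad\qquad|u_h(s^*)-n_h|=\varepsilon.\tag{4}$$

We insert them in the expression for the probability that a random perfect matching contains a given matching. If $\pi$ has at most $3k$ edges, of which $a_\ell$ have type $\ell$, let
$$P(\pi)=\frac{\prod_{\ell<h}2^{a_\ell}\,(s^*_\ell)_{a_\ell}}{\prod_{\ell\le h}(n_\ell)_{u_\ell(a)}}.$$
This number is positive, and $P(\emptyset)=1$. For a set of edges that is not a matching, put $P=0$.

**Lemma 3.** *If $\pi$ has at most $2k$ edges and $T$ has height at most $k$, then*
$$(1-\varepsilon)^kP(\pi)\le\sum_{\beta\text{ branch of }T}P(\pi\cup\beta)\le(1+\varepsilon)^kP(\pi).$$

**Proof.** Let $\pi'$ be a matching with fewer than $3k$ edges and type counts $a$. Put $n'_\ell=n_\ell-u_\ell(a)$ and $s'_\ell=s^*_\ell-a_\ell$. Adding a disjoint edge of type $\ell$ multiplies $P(\pi')$ by
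$$\frac{2s'_\ell}{n'_\ell(n'_\ell-1)\,n'_{\ell+1}}.$$
A free vertex $v\in V_\ell$ lies in $(n'_\ell-1)n'_{\ell+1}$ free edges of type $\ell$ and in $\binom{n'_{\ell-1}}2$ free edges of type $\ell-1$, whenever these types exist. Therefore
$$\sum_{e\ni v}P(\pi'\cup\{e\})=P(\pi')\,\frac{2s'_\ell+s'_{\ell-1}}{n'_\ell}=P(\pi')\Big(1+\frac{u_\ell(s^*)-n_\ell}{n'_\ell}\Big).$$
By (4), the last factor lies between $1-\varepsilon$ and $1+\varepsilon$.

If $\pi$ is a matching, apply this at each node of $T|\pi$, which has height at most $k$. If it is not, all three quantities are zero. ∎

### 6.2 Squares

Next we show that $P$ is almost non-negative on squares. We write a sum of squares that makes sense for every integer vector $s$, and we extend it to $s^*$ as a polynomial.

**Lemma 4.** *There is a positive semidefinite matrix $G$, indexed by the matchings with at most $k$ edges, such that*
$$|G(\beta,\beta')-P(\beta\cup\beta')|\le\varepsilon N^{O(k)}\qquad\text{for all }\beta,\beta'.$$

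**Proof.** Let $U$ be a finite set divided into levels $U_0,\dots,U_h$. A *placement* into $U$ is a level-preserving injection from a set of at most $3k$ vertices of $V$ into $U$. The *pattern* of a pair of placements $(y,y')$ consists of their two domains and the set of pairs $(v,v')$ with $y(v)=y'(v')$.

*Step 1: a square root.* Take first $U=V$. Let $K(y,y')$ be the probability that a uniformly random level-preserving permutation of $V$ extends both $y$ and $y'$. This is a Gram matrix, so it has a positive semidefinite square root $Q$, which is a polynomial in $K$.

Level-preserving permutations act on the values of placements. They preserve $K$, and hence $Q$. Two pairs with the same pattern lie in the same orbit, so $Q(z,y)$ depends only on the pattern of $(z,y)$. Also $|Q(z,y)|\le1$, because $\sum_zQ(z,y)^2=K(y,y)\le1$.

Since $n_\ell\ge6k$, every pattern occurs for $U=V$. We can therefore define $Q(z,y)$ for placements into any $U$ by their pattern.

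Let $(y,y')$ be a pair of placements into $U$ with pattern $\alpha$, and let $u_\ell=|U_\ell|$. We claim that
$$\sum_zQ(z,y)Q(z,y')=K_\alpha(u_0,\dots,u_h)\tag{5}$$
for a polynomial $K_\alpha$ that depends only on $\alpha$. To see it, group the placements $z$ by the patterns of $(z,y)$ and $(z,y')$. There are $N^{O(k)}$ groups, and the summand is constant on each. A group has $\prod_\ell(u_\ell-c_\ell)_{j_\ell}$ members, where $c_\ell$ counts the points of $U_\ell$ used by $y$ or $y'$, and $j_\ell$ counts the other points of $U_\ell$ used by $z$.

Each of these products has at most $3k$ linear factors. With $|Q|\le1$ and (4), this gives
$$|K_\alpha(u(s^*))-K_\alpha(n_0,\dots,n_h)|\le\varepsilon N^{O(k)}.\tag{6}$$

Moreover, $K_\alpha(n_0,\dots,n_h)$ is the entry of $K$ with pattern $\alpha$. It is zero unless $y\cup y'$ is an injective function. In that case it equals $1/\prod_\ell(n_\ell)_{b_\ell}$, where $b_\ell$ is the number of vertices of $V_\ell$ in the domain of $y\cup y'$.

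*Step 2: integer vectors.* For a vector $s$ of non-negative integers, let $U(s)$ be a disjoint union of *cells*, $s_\ell$ of each type $\ell<h$. A cell of type $\ell$ has a first and a second point in level $\ell$, and a third point in level $\ell+1$. So level $\ell$ has $u_\ell(s)$ points.

A *lift* of a matching $\beta$ is a placement, defined on the vertices that $\beta$ covers, that maps each edge of $\beta$ onto a cell. Put
$$f_\beta(z)=\sum_{y\text{ lift of }\beta}Q(z,y).$$
We compute $\sum_zf_\beta(z)f_{\beta'}(z)$ in two ways.

The *shape* of a tuple of placements records their domains, the cell type and position of each value, and which values share a cell. It determines the patterns in the tuple, and whether a member is a lift of a given matching. A shape that uses $i_\ell$ cells of type $\ell$ is taken by $\prod_\ell(s_\ell)_{i_\ell}$ tuples. For a shape $\tau$ of one placement, call this polynomial $R_\tau(s)$.

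Fix $z$ of shape $\tau$. The number of $y$ for which $(z,y)$ has a given shape extending $\tau$ is $\prod_\ell(s_\ell-i_\ell)_{j_\ell}$, where $j_\ell$ counts the additional cells. Hence $f_\beta(z)=f_{\beta,\tau}(s)$ for a polynomial $f_{\beta,\tau}$.

Similarly, the number of pairs of lifts of $\beta$ and $\beta'$ with pattern $\alpha$ is a polynomial $M_\alpha(s)$. Grouping the sum by the shape of $z$ on one side, and using (5) on the other, we get
$$\sum_\tau R_\tau(s)\,f_{\beta,\tau}(s)\,f_{\beta',\tau}(s)=\sum_\alpha M_\alpha(s)\,K_\alpha(u(s)).\tag{7}$$

*Step 3: the fractional vector.* The two sides of (7) are polynomials that agree on all non-negative integer vectors. So they agree at $s^*$, and we let $G(\beta,\beta')$ be their common value there. One placement uses at most $3k$ cells and $s^*_\ell>3k$, so $R_\tau(s^*)>0$. The left side then shows that $G$ is positive semidefinite.

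Pairs of lifts have $N^{O(k)}$ shapes, each with at most $2k$ cells, so $\sum_\alpha|M_\alpha(s^*)|\le N^{O(k)}$. By (6), $G(\beta,\beta')$ is within $\varepsilon N^{O(k)}$ of
$$\sum_\alpha M_\alpha(s^*)\,K_\alpha(n_0,\dots,n_h).$$

Only the pattern in which $y\cup y'$ is an injective function contributes to this sum. For lifts with that pattern, an edge of $\beta$ and an edge of $\beta'$ that share a vertex are mapped onto the same cell, so they are equal. Thus the sum is zero unless $\beta\cup\beta'$ is a matching. If it is a matching, with type counts $a$, these pairs correspond to its lifts, whose number is $\prod_\ell2^{a_\ell}(s_\ell)_{a_\ell}$. In both cases the sum equals $P(\beta\cup\beta')$. ∎

### 6.3 Certificates of Small Weight

We can now show that evaluations respect every certificate of small weight. We say that $\Gamma$ *covers* a certificate under $\varphi$ if it contains $\varphi_y$ and $\neg\varphi_y$ for each variable $y$ of the certificate, and $(D\lor D')(\varphi)$ for all clauses $D,D'$ mentioned in it, possibly equal.

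**Lemma 5.** *Suppose that $\Gamma$ covers under $\varphi$ a certificate of weight $W$ for $\mathcal H$. If $C(\varphi)$ is valid for all $C\in\mathcal H$ in some $k$-evaluation of $\Gamma$ over $\mathcal G(r,h)$, then $W\ge2^h/N^{O(k)}$.*

**Proof.** We may assume $k\varepsilon\le1$, since otherwise the claim follows from $W\ge1$. Let $Z(D)$ be the set of 0-branches of $D(\varphi)$, and put
$$E([D])=\sum_{\beta\in Z(D)}P(\beta).$$
By Property 3(d) this is zero for tautologies, so $E$ extends to a linear map. We have $E([\Box])=1$, and $E([C])=0$ for $C\in\mathcal H$.

Given clauses $D_1,D_2,D_3$, give each triple $(\beta_1,\beta_2,\beta_3)$ of branches of their trees the mass $P(\beta_1\cup\beta_2\cup\beta_3)\ge0$. Let $I_i$ be the indicator of $\beta_i\in Z(D_i)$, and write $\langle\cdot\rangle$ for the sum against these masses. Summing out branches with Lemma 3 shows that the total mass is $O(1)$ and that
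$$\langle I_i\rangle=E([D_i])\pm O(k\varepsilon),\qquad\langle I_1I_2\rangle=\sum_{\beta\in Z(D_1)}\sum_{\beta'\in Z(D_2)}P(\beta\cup\beta')\pm O(k\varepsilon).$$

Take first the clauses $D$, $D\lor y$ and $D\lor\bar y$. The union of a triple of positive mass is a matching, and it can be extended to decide $\varphi_y$. By Property 3(c), $I_1=I_2+I_3$ on that triple. Hence
$$|E(\Delta(D,y))|=O(k\varepsilon).$$

Take now $D$, $D'$ and $D\lor D'$. Then $I_3=I_1I_2$ on every triple of positive mass. So for $g=\sum_Da_D[D]$,
$$E(g^2)=\sum_{\beta,\beta'}\xi_\beta\,\xi_{\beta'}P(\beta\cup\beta')\pm O(k\varepsilon)\|g\|^2,\qquad\text{where }\xi_\beta=\sum_{D:\,\beta\in Z(D)}a_D.$$
A tree has at most $N^{3k}$ branches, so $\sum_\beta|\xi_\beta|\le N^{3k}\|g\|$. Lemma 4 then gives
$$E(g^2)\ge-\varepsilon N^{O(k)}\|g\|^2.$$

Applying $E$ to (2), we obtain $0\ge1-\varepsilon N^{O(k)}W$. ∎

## 7 Large Weights Are Necessary

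### 7.1 The Lower Bound

The following is our main result.

**Theorem 2.** *There are constants $c$ and $k_0$, depending only on the Frege system, with the following property. Let $d\ge0$, $k\ge k_0$, $1\le h\le L$ and*
$$m\ge(k^2h)^{26^{d+1}}.$$
*Then every **FregeC** or **ResSVH** refutation of $\mathit{LPHP}_{m,L}$ of depth $d$ and size at most $2^{k/4}$ has weight at least $2^h/(kh)^{ck}$.*

**Proof.** Let $S\le2^{k/4}$ be the size and let $r=k^2h$. We will use Lemma 5 over $\mathcal G(r-k,h)$, which has at most $4k^2h^2$ vertices. There it gives a lower bound $W^*=2^h/(kh)^{O(k)}$ on the weight.

*The case of **FregeC**.* Let $\Gamma$ be the smallest set that is closed under subformulas, contains the lines, and covers each certificate under its substitution. It has $O(S^3)<2^k$ formulas, of depth at most $d+1$. Lemma 2 gives a $k$-evaluation over $\mathcal G(r,h)$.

Suppose that all the certificates have weight below $W^*$. We show by induction that every line is valid. This is a contradiction, because the last line is $0$.

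The initial clauses are valid by Property 3(e).

Suppose that the conclusion of a Frege axiom or rule has a 0-branch. The schema has a bounded number of subformulas, so for large $k_0$ we can extend the branch to decide the instances of all of them. Their values obey the truth tables, the premises have value 1, and the conclusion has value 0. This contradicts the soundness of the schema.

Suppose that an axiom $\neg\mathcal H(\varphi)$ is not valid. By Property 3(f), there is an evaluation over $\mathcal G(r-k,h)$ in which no matching activates it. For $C\in\mathcal H$, a 0-branch of $C(\varphi)$ would be a 1-branch of the disjunct $\neg C(\varphi)$. So all the formulas $C(\varphi)$ are valid in that evaluation, which contradicts Lemma 5.

*The case of **ResSVH**.* Put $\varphi_x=x$ for the original variables, and $\varphi_z=(l_1\lor\dots\lor l_q)(\varphi)$ for each definition. These formulas have depth at most $d$. Convert the proof of each lemma into a certificate by Property 2.

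Let $\Gamma$ be the smallest set that is closed under subformulas, contains all $\varphi_y$ and $\neg\varphi_y$ and the instances of all the clauses of the refutation, and covers these certificates. Again it has $O(S^3)$ distinct formulas, of depth at most $d+1$. Take a $k$-evaluation over $\mathcal G(r,h)$.

Suppose that all the certificates have weight below $W^*$. We show by induction that every $C_i(\varphi)$ is valid, which is again a contradiction. The initial clauses are valid as before.

Consider a clause of a definition and a 0-branch of its instance. For $\bar z\lor l_1\lor\dots\lor l_q$, extend the branch to decide $\varphi_z$. It then activates $\neg\varphi_z$ or $\varphi_z$, and the disjuncts of both are disjuncts of the instance. For $z\lor\bar l_j$, extend it to decide $l_j(\varphi)$. It then activates $\bar l_j(\varphi)$ or $l_j(\varphi)$, and the disjuncts of the latter are disjuncts of $\varphi_z$. In both cases the instance is activated, which is impossible.

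Finally, let $C_i$ be a lemma whose instance is not valid. Pass to the evaluation given by Property 3(f). The instances of the earlier clauses are valid there. So is $\bar l(\varphi)$ for each $l\in C_i$, since a 0-branch of it would activate $l(\varphi)$ and hence $C_i(\varphi)$. By Properties 2 and 3(d), the instances of all the hard clauses in the proof of the lemma are valid. This contradicts Lemma 5.

Hence some certificate has weight at least $W^*$. By Property 2, the refutation has weight $\Omega(W^*/S)$, which is $2^h/(kh)^{O(k)}$. ∎

### 7.2 Consequences

A single family of formulas is hard for all constant depths.

**Corollary 1.** *Fix $d$ and let $\delta=1/(5\cdot26^{d+1})$. For large $n$, every **FregeC** or **ResSVH** refutation of $\mathit{LPHP}_{n,n}$ of depth $d$ has size or weight at least $2^{n^\delta}$.*

**Proof.** Apply Theorem 2 with $k=\lfloor n^{1/(4\cdot26^{d+1})}\rfloor$ and $h=k^2$. Either the size exceeds $2^{k/4}$ or the weight is at least $2^{k^2-3ck\log k}$. ∎

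With fewer levels, the number of bits in Theorem 1 is asymptotically optimal.

**Corollary 2.** *Fix $d$, let $\delta$ be as above, and let $\log^2m\le L\le m^\delta$ with $m\to\infty$. Then $\mathit{LPHP}_{m,L}$ has polynomial size **ResSV** refutations of weight $2^{(1+o(1))L}$. Its polynomial size **FregeC** and **ResSVH** refutations of depth $d$ have weight at least $2^{(1-o(1))L}$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, take $h=L$ and $k=O(\log m)=O(\sqrt L)$ in Theorem 2. Then $k^2h=O(m^{2\delta})$, so the hypothesis on $m$ holds, and $ck\log(kh)=o(L)$. ∎

Next we answer the question of Bonacina and Bonet.

**Corollary 3.** *For every fixed $d$, refutations of $\mathit{LPHP}_{n,n}$ in depth-$d$ Frege with the pigeon hole schema have size $2^{n^{\Omega(1)}}$. Hence this system does not p-simulate **ResSV**, circular resolution or Sherali–Adams.*

**Proof.** By Section 2.1 and Property 2, $\mathit{PHP}$ has certificates of polynomial size and weight. So a refutation of size $S$ becomes a **FregeC** refutation of depth $d$ whose size and weight are $S^{O(1)}$, and Corollary 1 applies.

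On the other hand, **ResSV** has polynomial size refutations by Theorem 1. Circular resolution polynomially simulates **ResSV** refutations of hard formulas [16, 7], and Sherali–Adams polynomially simulates circular resolution [2]. ∎

A *Sum-of-Squares* refutation with twin variables writes $-1$ as a sum of squares plus polynomial multiples of the clause monomials and of the axioms $x^2-x$, $\bar x^2-\bar x$ and $1-x-\bar x$. We count all the multipliers, both for the size and for the coefficients.

**Corollary 4.** *Every such refutation of $\mathit{LPHP}_{n,n}$ has $2^{n^{\Omega(1)}}$ monomials or a coefficient of absolute value $2^{n^{\Omega(1)}}$.*

**Proof.** Reduce the identity by $x^2=x$, $\bar x^2=\bar x$ and $x\bar x=0$. Monomials become elements $[D]$, and multiples of $1-x-\bar x$ become combinations of the elements $\Delta(D,x)$.

A term $a[C\lor D]$ that comes from a multiple of a clause $C$ is a square if $a\ge0$. Otherwise it equals $a[C]+|a|([C]-[C\lor D])^2$. We obtain a certificate whose size and weight are polynomial in $n$, the number of monomials and the largest absolute value of a coefficient. With the identity substitution it gives a **FregeC** refutation of constant depth, and Corollary 1 applies. ∎

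The *weighted dual rail encoding* [14, 6] replaces each literal $x$ by $\bar n_x$ and each literal $\bar x$ by $\bar p_x$. It adds the clauses $(\bar p_x\lor\bar n_x,\infty)$, $(p_x,w_x)$ and $(n_x,w_x)$, with weights chosen by the prover. A refutation is a **Res** proof of $(\Box,1+\sum_xw_x)$.

**Corollary 5.** *$\mathit{LPHP}_{n,n}$ has a weighted dual rail refutation of polynomial size and weight $2^{O(n)}$. Every such refutation has size or weight $2^{n^{\Omega(1)}}$.*

**Proof.** For the upper bound, give $x_e$ the weight $w_e$ and derive $(\Box,B+1)$ as in Theorem 1. Pigeons use the units $n_x$ and holes use the units $p_x$.

For the lower bound we follow the simulation in [16]. Identify $p_x$ with $x$ and define $n_x\leftrightarrow\bar x$. The hard clauses of the encoding follow by resolution. Introduce $(\Box,w_x)$ and $(\Box,-w_x)$, split the former on $x$, and resolve $(\bar x,w_x)$ with $(x\lor n_x,w_x)$ to obtain $(n_x,w_x)$. The dual rail refutation now cancels the negative clauses and leaves $(\Box,1)$. This is a **ResSVH** refutation of depth one, and Corollary 1 applies. ∎

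## 8 Related Work

### 8.1 Frege with Counting Principles

Ajtai [1] showed that the parity principle has no polynomial size bounded-depth proofs from the pigeon hole schema, and Beame and Pitassi [4] made the bound exponential. Our proof follows their general plan: restrict the proof, and then show that the additional axioms are valid. The parity principle itself also requires large degree in Sum-of-Squares [11]. Our formula contains it at level 0, and the other levels make it easy for systems with large weights.

Evaluations and switching lemmas for matchings are due to Krajíček, Pudlák and Woods [15] and to Pitassi, Beame and Impagliazzo [18]. Section 5 adapts the presentations in [3, 22].

### 8.2 Dual Rail and Weighted Pigeons

Bonet et al. [6] simulate dual rail MaxSAT resolution in bounded-depth Frege with the pigeon hole schema. By Corollaries 3 and 5, no such simulation exists when weights are arbitrary.

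Bonacina and Bonet [5] prove a simulation of this kind for Sherali–Adams with unary coefficients. For binary coefficients they use a weighted pigeon hole principle in place of $\mathit{PHP}$, and the idea of arranging pigeons in levels of increasing weight is theirs. Corollary 3 shows that a stronger principle than $\mathit{PHP}$ is indeed necessary.

### 8.3 Lower Bounds on Coefficients

Göös et al. [9] give formulas with narrow resolution refutations whose low-degree Sherali–Adams refutations need exponential coefficients. Functionals that satisfy the constraints only approximately are a standard tool for such bounds; see also [8]. The preprint [13] reports a separation, due to Cavalar, Göös, Riazanov, Sofronova and Sokolov, between the signed and weighted versions of Hitting, a system related to Nullstellensatz. These results concern static proofs, whereas Theorem 2 allows many certificates to be chained by bounded-depth reasoning.

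For Sum-of-Squares, O'Donnell [17], Raghavendra and Weitz [20] and Hakoniemi [12] prove much larger lower bounds on coefficients, for systems of polynomial constraints that are not CNF formulas. The last two use chains of knapsack constraints whose fractional parts shrink rapidly, and our halving chain follows the same idea.

Evaluating a counting formula at a fractional point goes back to Grigoriev [10]. Potechin [19] developed a general method that obtains positivity from symmetry. Lemma 4 is a self-contained argument in that spirit, which tolerates the error in (4).

## 9 Conclusions and Future Work

The virtual rule gives MaxSAT resolution two distinct abilities. With small weights it can count pigeons. With large weights it can add numbers written in binary, and this cannot be recovered efficiently from small weights by hard lemmas, sums of squares or reasoning of bounded depth. The lower bound applies to any solver whose runs translate into the proofs of Section 4, for instance one that learns clauses justified by low-precision cost transfers.

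The restriction on depth matters. The exponent in Corollary 1 decreases exponentially with $d$, and we have not tried to optimize it. Systems that can divide by two refute our formula at level 0. We also prove nothing about core-guided solvers, whose cardinality encodings introduce definitions of unbounded depth. It would be interesting to know whether such solvers need large weights on some formulas, and what the exact trade-off between size and weight is for **ResSVH** without definitions.
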